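# Second-Order Simultaneous Inference for Tangent Vector Field Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the studentized maximal error of the parallel-transport kernel estimator of a tangent vector field on a closed Riemannian manifold of dimension $d$. Chang, Jiang and Hu (2026) proved a Gumbel limit for this statistic, without a rate. We expand its distribution to second order. The approximating law has a closed form, in which bias and skewness enter through one scalar factor. The expansion extends the Gumbel limit to errors with finitely many moments, and it replaces the condition $nh^d/(\log n)^5\to\infty$ by the sharp condition $nh^d/(\log n)^3\to\infty$. It shows that the Gumbel tube has coverage error of exact order $\log\log n/\log n$. A different analytic cutoff, with no further estimation or resampling, makes the error polynomially small. Under Cramér's condition and $d+6$ moments, a suitable bandwidth gives coverage error $O\{n^{-2/(d+4)}(\log n)^2\}$.

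## 1 Introduction

A wind velocity on the globe, or the velocity of a rotating body, is a vector in a space that changes with the point of observation. A regression model for such data on a Riemannian manifold $\mathcal M$ consists of independent copies of a pair $(X,Y)$ with

$$
Y=V(X)+\eta\in T_X\mathcal M,\qquad \mathbb E(\eta\mid X)=0. \tag{1.1}
$$

A confidence tube assigns a region of $T_x\mathcal M$ to each $x$, and should contain the whole field $V$ with probability $1-\alpha$. Our objective is to determine how accurately a formula can calibrate such a tube.

Chang, Jiang and Hu (2026), cited below as CJH, introduced a kernel estimator for (1.1) and a cross-fitted estimate of its covariance. Their main theorem is a Gumbel limit for the studentized maximal error $\widehat T_n$. It assumes sub-Gaussian errors and a bandwidth $h$ with $(\log n)^5/(nh^d)\to0$ and $nh^{d+4}\log(1/h)\to0$. Miyazaki and Im (2026) subsequently constructed bias-corrected bootstrap tubes for conditional Fréchet means. They avoid undersmoothing, but they also need the first of these bandwidth conditions, and their coverage theorem has no rate.

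More is known for scalar responses in Euclidean space. Limits of the type found by Bickel and Rosenblatt (1973) are approached at a logarithmic rate (Hall, 1991). Konakov and Piterbarg (1984) obtained a power rate in kernel regression by using a sequence of approximating laws in place of the limit. We adopt that idea, which Konakov, Panov and Piterbarg (2020) also apply to projection estimators. Other calibrations use tube formulas (Sun and Loader, 1994) or the multiplier bootstrap (Chernozhukov, Chetverikov and Kato, 2014). These methods pass through a Gaussian process. Second-order expansions are available for pointwise kernel intervals (Calonico, Cattaneo and Farrell, 2018) and for maxima of high-dimensional sums (Koike, 2024). The bounds for the latter deteriorate as the smallest covariance eigenvalue tends to zero, as it does on fine grids for a smooth field.

Our main result, Theorem 4.1, approximates $\mathbb P(\widehat T_n\le u)$ by $\exp\{-\mathcal A_n\Lambda_h(u)\}$. Here $\Lambda_h$ is a known polynomial times $e^{-u^2/2}$, and $\mathcal A_n\ge1$ is an explicit average over the unit tangent bundle. The statistic is that of CJH, and the assumptions are weaker. There are three consequences.

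1. The Gumbel limit holds when $(\log n)^3/(nh^d)+nh^{d+4}\log n\to0$. If either term has a positive finite limit, the law is in general shifted, and we identify the shift.
2. For power bandwidths, the Gumbel tube has coverage error of exact order $\log\log n/\log n$. The tube calibrated by $\Lambda_h$ has polynomially small error.
3. Under Cramér's condition the error can be made $O\{n^{-2/(d+4)}(\log n)^2\}$. For comparison, a bound containing the first-order terms $(nh^d)^{-1/2}$ and $(nh^{d+4})^{1/2}$ is at least of order $n^{-1/(d+2)}$ for every $h$.

Two obstacles have to be overcome. First, the usual error of Gaussian approximation exceeds the terms we want to identify. We therefore count the high local maxima of the non-Gaussian field itself. Second, curvature and the variation of the design and the noise perturb the local covariance by $O(h)$, in a way that depends on unknown functions. Two reflections remove the first-order effects. Reflection in the fibre cancels bias and skewness, as it does for two-sided intervals, and reflection in the base cancels the covariance perturbation.

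Section 2 defines the statistic and lists the assumptions. Section 3 describes the estimator given the design, and Section 4 derives the expansion and the coverage results. All proofs are in the supplementary material at the end.

## 2 Methodology

Let $\mathcal M$ be a known smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. For nearby points, $\mathcal P_{q\to x}$ is parallel transport along the short geodesic, and $\Theta_x(q)$ is the volume density in normal coordinates at $x$. The unit tangent bundle is $S(T\mathcal M)$. The design density is $p$, and $\Sigma(x)=\mathbb E(\eta\otimes\eta\mid X=x)$.

For a radial kernel $K^\star(u)=K(|u|)$ on $\mathbb R^d$, put

$$
R(K)=\int (K^\star)^2,\qquad \mu_2(K)=\int u_1^2K^\star(u)\,du,\qquad c_K=\frac{\int(\partial_1K^\star)^2}{2R(K)}.
$$

We recall the construction of CJH. With $W_h(x,q)=\Theta_x(q)^{-1}K\{\operatorname{dist}(x,q)/h\}$, let

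$$
\widehat p_h(x)=\frac1{nh^d}\sum_iW_h(x,X_i),\qquad
\widehat V_h(x)=\frac{\sum_iW_h(x,X_i)\mathcal P_{X_i\to x}Y_i}{nh^d\,\widehat p_h(x)}.
$$

Divide the sample into a fixed number of deterministic folds, at least two, each of size comparable to $n$. For $i$ in fold $k$, put $\widehat\eta_i=Y_i-\widehat V_b^{(-k)}(X_i)$, where the pilot uses bandwidth $b$ and omits fold $k$. With a third bandwidth $g$, define

$$
\widehat\Sigma(x)=\frac{\sum_iW_g(x,X_i)(\mathcal P_{X_i\to x}\widehat\eta_i)^{\otimes2}}{ng^d\,\widehat p_g(x)},\qquad
\widehat\Omega(x)=\frac{\sum_iW_h(x,X_i)^2\mathcal P_{X_i\to x}\widehat\Sigma(X_i)\mathcal P_{x\to X_i}}{nh^d\,\widehat p_h(x)^2}.
$$

We keep the safeguards of CJH. Density estimates and the eigenvalues of $\widehat\Omega$ are floored at deterministic positive sequences tending to zero. The eigenvalues of $\widehat\Sigma$ are floored at $(\log en)^{-2}(d^{-1}\operatorname{tr}\widehat\Sigma+\widehat s)$, where $\widehat s=n^{-1}\vee(dn)^{-1}\sum_i\|\widehat\eta_i\|^2$. The statistic is

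$$
\widehat T_n=\sup_{x\in\mathcal M}\sqrt{nh^d}\,\big\|\widehat\Omega(x)^{-1/2}\{\widehat V_h(x)-V(x)\}\big\|.
$$

The tube with cutoff $u$ has cross-sections $\{y:\sqrt{nh^d}\|\widehat\Omega(x)^{-1/2}(y-\widehat V_h(x))\|\le u\}$. Its coverage probability is $\mathbb P(\widehat T_n\le u)$.

Throughout, write

$$
L=\log n,\qquad N=nh^d,\qquad a=\sqrt{2d\log(1/h)},\qquad \delta_n^2=\frac{L^3}{N}+Nh^4L.
$$

For a truncation level $M_n\ge1$, used only in the analysis, let

$$
\begin{gathered}
\tau_n=n\sup_x\mathbb P(\|\eta\|>M_n\mid X=x),\qquad
r_n=b^2+\sqrt{\frac L{nb^d}}+\frac{M_nL}{nb^d},\\
e_n=g^2+\sqrt{\frac L{ng^d}}+\frac{M_n^2L}{ng^d}+r_n^2.
\end{gathered}
$$

**Assumption 2.1.** $K^\star$ is a $C^4$ probability density on $\mathbb R^d$ that vanishes outside the unit ball.

**Assumption 2.2.** $p$ and $V$ are $C^3$, and $p$ is positive.

**Assumption 2.3.** For a fixed Borel version of the conditional law of $\eta$, the mean is zero, $\Sigma$ is $C^3$ and positive definite, and $\sup_x\mathbb E(\|\eta\|^4\mid X=x)<\infty$.

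**Assumption 2.4.** The bandwidths $h,b,g$ are deterministic and tend to zero, and $M_n$ can be chosen so that

$$
\delta_n=O(1),\qquad M_n^2L=O(N),\qquad \tau_n\to0,\qquad Le_n\to0.
$$

The hypotheses of the main theorem of CJH imply these assumptions, with $\delta_n\to0$. Sub-Gaussian errors allow $M_n=C\sqrt L$ and $\tau_n\le n^{-1}$. Their conditions on $b$ and $g$ give $L(g^2+b^4)\to0$, $L^2/(nb^d)\to0$ and $L^2\log(1/g)/(ng^d)\to0$. The last limit yields $L^3/(ng^d)\to0$, as one sees by treating $g\le n^{-1/(2d)}$ and $g>n^{-1/(2d)}$ separately. Hence $Le_n\to0$.

Our remainder is smaller when the errors also satisfy Cramér's condition:

$$
\sup_x\sup_{\|s\|\ge s_0}\big|\mathbb E(e^{\mathrm i\langle s,\eta\rangle}\mid X=x)\big|<1\quad\text{for every }s_0>0. \tag{C}
$$

We assume (C) only where stated.

Positive constants $c,C$ may change between occurrences and do not depend on $n$, which is always taken large. We abbreviate $\bar\delta=\delta_n+hL$. Assumption 2.4 implies

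$$
a^2\asymp L,\qquad \bar\delta=O(1),\qquad cL^3\le N\le Cn^{2/3},\qquad e_n\ge cn^{-1/3}. \tag{2.1}
$$

## 3 Estimation theory

We work conditionally on the design, because estimates at points more than $2h$ apart are then independent. Define

$$
\begin{aligned}
\widehat C(x)&=N^{-1}\sum_iW_h(x,X_i)^2\mathcal P_{X_i\to x}\Sigma(X_i)\mathcal P_{x\to X_i},\\
A_i(x)&=N^{-1/2}\widehat C(x)^{-1/2}W_h(x,X_i)\mathcal P_{X_i\to x}\Sigma(X_i)^{1/2},\\
\mu(x)&=N^{-1/2}\widehat C(x)^{-1/2}\sum_iW_h(x,X_i)\{\mathcal P_{X_i\to x}V(X_i)-V(x)\}.
\end{aligned}
$$

Put $\Omega^X=\widehat C/\widehat p_h^{\,2}$ and $\xi_i^*=\Sigma(X_i)^{-1/2}\eta_i$. When the density floor is inactive, the oracle standardized error is

$$
Z^*(x):=\sqrt N\,\Omega^X(x)^{-1/2}\{\widehat V_h(x)-V(x)\}=\mu(x)+\sum_iA_i(x)\xi_i^*.
$$

Its bias and skewness will be described by

$$
\begin{aligned}
B(x)&=\mu_2(K)\Big\{\frac{R(K)\Sigma(x)}{p(x)}\Big\}^{-1/2}\Big\{\tfrac12\Delta^\nabla V(x)+\nabla_{\nabla\log p}V(x)\Big\},\\
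\gamma(x,v)&=\frac{\int(K^\star)^3}{R(K)^{3/2}p(x)^{1/2}}\,\mathbb E\{\langle v,\Sigma(x)^{-1/2}\eta\rangle^3\mid X=x\},
\end{aligned}
$$

where $\Delta^\nabla$ is the connection Laplacian.

Let $\ell=h/\sqrt{2c_K}$. A *chart at $x$* is given by an orthonormal basis of $T_x\mathcal M$. It parametrizes $x_t=\exp_x(\ell t)$ for $|\ell t|\le5h$, and identifies $T_{x_t}\mathcal M$ with $\mathbb R^d$ by radial transport. Derivatives in a chart are taken in $t$. We fix a measurable choice of bases on $\mathcal M$.

The local model is the Gaussian field $Z^0:\mathbb R^d\to\mathbb R^d$ with independent centered stationary coordinates, each with covariance

$$
\varrho(|t|)=R(K)^{-1}\int K^\star(u)K^\star\big(u+t/\sqrt{2c_K}\big)\,du.
$$

The scale is chosen so that $\varrho''(0)=-1$. For a coordinate $Z_j^0$, the matrix $\nabla^2Z_j^0+Z_j^0I$ is independent of $(Z_j^0,\nabla Z_j^0)$ at the same point. Let $\mathcal C$ be its covariance operator on symmetric matrices with the Hilbert–Schmidt inner product. This operator commutes with orthogonal changes of basis. It is invertible because the spectral density is positive near the origin.

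Consider a section with value $Z$, Jacobian $D$ and coordinate Hessians $H_j$ at the center of the chart at $x$. Its *standardized jet* is

$$
J(x)=(Z,w)\in\mathbb R^m,\qquad w=(D,\widetilde H),\qquad \widetilde H_j=\mathcal C^{-1/2}(H_j+Z_jI),
$$

where $m=d\binom{d+2}2$. The norms $|J|$ and $|w|$ do not depend on the basis, and the jet of $Z^0$ is standard normal. Write $I+\Delta(x)$ for the conditional covariance of the jet of $Z^*$. Let $\Pi$ be the reflection of $\mathbb R^m$ that changes the sign of $D$.

**Lemma 3.1.** Under Assumptions 2.1–2.4, there is a design event $\mathcal E_n$ of probability $1-O(n^{-1})$ on which the following hold uniformly over charts.

(a) $\widehat p_h$ and the eigenvalues of $\widehat C$ lie in $[c,C]$. At most $CN$ of the $A_i$ are nonzero on a chart, and their derivatives of orders $0,\dots,4$ are $O(N^{-1/2})$.

(b) $\sum_iA_i(x_t)A_i(x_{t'})^\top=\varrho(|t-t'|)I+O(\bar\delta/L)$, and this relation may be differentiated up to twice in each of $t$ and $t'$. In particular, $\|\Delta\|=O(\bar\delta/L)$. The $(Z,Z)$ block of $\Delta$ is zero.

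(c) $\big\|\int_{\mathcal M}(\Delta+\Pi\Delta\Pi)\,d\mathrm{Vol}\big\|=O(\bar\delta^2/L^2)$.

(d) The derivatives of $\mu$ of orders $0,\dots,3$ are $O(\bar\delta/\sqrt L)$, and $\mu(x)=\sqrt Nh^2\{B(x)+o(1)\}+O(h\sqrt L)$.

(e) For unit vectors $v$,

$$
\Big|\sqrt N\sum_i\mathbb E\{\langle v,A_i(x)\xi_i^*\rangle^3\mid X_1,\dots,X_n\}-\gamma(x,v)\Big|\le o_n(x),
$$

where the functions $o_n$ are deterministic, uniformly bounded, and tend to zero almost everywhere.

Part (c) is the cancellation in the base: the reflection-invariant part of $\Delta$ is of second order on average.

## 4 Simultaneous inference

We first modify the errors slightly so that the jet has a density. We then approximate the number of high local maxima by a Poisson variable and compute its mean. Finally, we account for the estimated covariance. Assumptions 2.1–2.4 are in force throughout, and $\mathbb P_X$ denotes probability given a design in $\mathcal E_n$.

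### 4.1 Reference field and distributional comparison

Let $\bar m_i$ and $S_i$ be the conditional mean and covariance of $\xi_i^*\mathbf 1\{\|\eta_i\|\le M_n\}$. Let $\zeta_i$ be standard normal vectors in $T_{X_i}\mathcal M$, conditionally independent of each other and of the errors. Set

$$
\xi_i^\circ=S_i^{-1/2}\big(\xi_i^*\mathbf 1\{\|\eta_i\|\le M_n\}-\bar m_i\big),\qquad
\xi_i=\sqrt{1-\epsilon_n^2}\,\xi_i^\circ+\epsilon_n\zeta_i,
$$

where

$$
\epsilon_n=\begin{cases}n^{-1}&\text{if (C) holds},\\ C_1\sqrt{(\log N)/N}&\text{otherwise},\end{cases} \tag{4.1}
$$

and $C_1$ is a large constant chosen in Section S.5. The reference field and its maximum are

$$
Z=\mu+\sum_iA_i\xi_i,\qquad T=\sup_x\|Z(x)\|.
$$

This field has the same conditional mean and covariance as $Z^*$, and asymptotically the same skewness. From now on, $J=(Z,w)$ denotes its jet.

**Proposition 4.1.** With $\mathbb P_X$-probability at least $1-\tau_n-O(n^{-1})$,

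$$
\sup_x\|Z^*(x)-Z(x)\|\le C\sqrt L\,(e_n+\epsilon_n).
$$

### 4.2 Local covariance and calibration

The accuracy of the Poisson approximation depends on how rarely two high maxima occur close together. This is governed by a version of the critical variance of Taylor, Takemura and Adler (2005). Put $\sigma_0^2=\varrho^{(4)}(0)-1$ and

$$
\bar\sigma^2=\max_{0\le y\le1}\{\sigma_0^2y^2+4y(1-y)\},\qquad
\sigma_K^2=\bar\sigma^2\vee\sup_{t>0,\,|z|\le1}\frac{1-\varrho(t)^2-z^2\varrho'(t)^2}{\{1-z\varrho(t)\}^2}.
$$

Thus $\bar\sigma^2=\sigma_0^2$ if $\sigma_0^2\ge2$, and $\bar\sigma^2=4/(4-\sigma_0^2)$ otherwise. Those authors show that the critical variance of a scalar isotropic field with monotone covariance is determined locally. The next lemma is the counterpart for the norm.

**Lemma 4.1.** We have $1\le\sigma_K<\infty$. If $K$ is nonincreasing, then $\sigma_K=\bar\sigma$. For the kernel $K^\star(u)\propto(1-|u|^2)_+^5$ used by CJH,

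$$
\sigma_0^2=\frac{108(d+18)}{35(d+20)}-1,\qquad \sigma_K^2<\frac{d+2}2.
$$

Fix

$$
0<\kappa<\min(2,d/\sigma_K^2), \tag{4.2}
$$

and choose $\theta>0$ with $\kappa<d\theta^2$ and $\theta\sigma_K<1$. Let $u_-=(a^2-2\log L)^{1/2}$. For $u\in[u_-,2a]$, a *peak above $u$* is a critical point $x$ of $\|Z\|$ with

$$
u<\|Z(x)\|<3a,\qquad |w(x)|<\theta a.
$$

Let $\lambda_n(u)$ be the conditional expected number of peaks above $u$.

**Proposition 4.2.** Uniformly on $\mathcal E_n$ and for $u\in[u_-,2a]$,

$$
\mathbb P_X(T\le u)=e^{-\lambda_n(u)}+O(h^\kappa).
$$

To compute $\lambda_n$, we insert a saddlepoint approximation into the Kac–Rice formula. Exponential tilting was used for a similar purpose by Rabinowitz and Siegmund (1997) and by Chamandy, Worsley, Taylor and Gosselin (2008). Let $\bar J_x$ and $\mathsf c_x$ be the conditional mean and third cumulant tensor of $J(x)$, and let $\phi$ be the standard normal density on $\mathbb R^m$.

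**Lemma 4.2.** On $\mathcal E_n$, the jet $J(x)$ has a continuous conditional density $\pi_x$. Uniformly in $x$ and $|y|\le4a$,

$$
\log\frac{\pi_x(y)}{\phi(y)}=\mathsf E_x(y)+\mathsf O_x(y)+O(\bar\delta^2/L),
$$

where the even and odd terms are

$$
\mathsf E_x(y)=\tfrac12\{y^\top\Delta(x)y-\operatorname{tr}\Delta(x)\},\qquad
\mathsf O_x(y)=\langle\bar J_x,y\rangle+\tfrac16\mathsf c_x(y,y,y)-\tfrac12\operatorname{tr}\mathsf c_x(y,\cdot,\cdot).
$$

The leading part of $\lambda_n$ comes from the Euler characteristic density of a chi field (Worsley, 1994). It is

$$
\begin{gathered}
\Lambda_h(u)=\frac{2\operatorname{Vol}(\mathcal M)}{\Gamma(d/2)}\Big(\frac{c_K}{2\pi h^2}\Big)^{d/2}Q_d(u)\,e^{-u^2/2},\\
Q_d(u)=e^{u^2/2}\Big(-\frac{\mathrm d}{\mathrm du}\Big)^{d-1}\big(u^{d-1}e^{-u^2/2}\big).
\end{gathered} \tag{4.3}
$$

The polynomial $Q_d$ is even and monic of degree $2d-2$. For example, $Q_2=u^2-1$ and $Q_3=u^4-5u^2+2$. Bias and skewness contribute the factor

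$$
\mathcal A_n=\operatorname{avg}\cosh\psi_n,\qquad
\psi_n(x,v)=\frac{a^3}{6\sqrt N}\gamma(x,v)+a\sqrt Nh^2\langle v,B(x)\rangle, \tag{4.4}
$$

where $\operatorname{avg}$ is the average over $S(T\mathcal M)$ with respect to volume and the uniform law on each fibre. Note that $1\le\mathcal A_n\le1+C\delta_n^2$.

**Proposition 4.3.** Uniformly on $\mathcal E_n$ and for $u\in[u_-,2a]$, we have $\lambda_n(u)\asymp\Lambda_h(u)$ and

$$
\frac{\lambda_n(u)}{\Lambda_h(u)}=\mathcal A_n+o(\delta_n^2)+O\Big(\delta_n^2\frac{|u-a|}a+h^\kappa\Big).
$$

### 4.3 Covariance estimation

CJH bound the covariance error in probability. We need a version with an explicit exceptional probability under our tail condition. The proof follows their cross-fitting argument.

**Proposition 4.4.** With probability at least $1-\tau_n-O(n^{-1})$, all floors are inactive and

$$
(1-Ce_n)\Omega^X(x)\preceq\widehat\Omega(x)\preceq(1+Ce_n)\Omega^X(x)\quad\text{for every }x.
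$$

The four propositions combine to give our main result.

**Theorem 4.1 (Feasible second-order law).** Let Assumptions 2.1–2.4 hold, and let $\epsilon_n$ and $\kappa$ be as in (4.1) and (4.2). Then

$$
\sup_{u\ge a/2}\Big|\mathbb P(\widehat T_n\le u)-\exp\{-\mathcal A_n\Lambda_h(u)\}\Big|=o(\delta_n^2)+O(R_n),
$$

where

$$
R_n=h^\kappa+L(e_n+\epsilon_n)+\tau_n\longrightarrow0.
$$

Nothing is lost by the restriction $u\ge a/2$, since $\exp\{-\Lambda_h(a/2)\}$ is smaller than every power of $n$.

### 4.4 Coverage and bandwidth choice

The intensity used by CJH is (4.3) with $Q_d(u)$ replaced by $u^{2d-2}$. Their centering $\widetilde\beta_h$ is the largest $u$ at which that intensity equals one. Their cutoff is $\widetilde\beta_h+q_{1-\alpha}/a$, where $q_{1-\alpha}=-\log\{-\log(1-\alpha)\}$. Fix $\alpha\in(0,1)$ and put $\omega_\alpha=-(1-\alpha)\log(1-\alpha)$.

**Corollary 4.1 (Range and accuracy of the Gumbel law).** Let Assumptions 2.1–2.4 hold.

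(a) The variable $a(\widehat T_n-\widetilde\beta_h)-\log\mathcal A_n$ converges in distribution to the standard Gumbel law. Hence

$$
\sup_z\big|\mathbb P\{a(\widehat T_n-\widetilde\beta_h)\le z\}-\exp(-e^{-z})\big|\to0
$$

if and only if $\mathcal A_n\to1$. The condition $\delta_n\to0$ is sufficient for this. It is also necessary if neither $\gamma$ nor $B$ vanishes almost everywhere.

(b) If $\delta_n^2+R_n=O(1/L)$, then

$$
\mathbb P\Big(\widehat T_n\le\widetilde\beta_h+\frac{q_{1-\alpha}}a\Big)=1-\alpha+\omega_\alpha q_{1-\alpha}\frac{(d-1)\log\log(1/h)}{2d\log(1/h)}+O(1/L).
$$

Part (a) contains the main theorem of CJH. The leading error in (b) is nonzero for every $\alpha\ne1-e^{-1}$. To remove it, we propose the cutoff

$$
c_\alpha^*=\text{the largest root of }\ \Lambda_h(u)=-\log(1-\alpha).
$$

It depends only on $\alpha$, $d$, $h$, $c_K$ and $\operatorname{Vol}(\mathcal M)$.

**Corollary 4.2 (Coverage of the recalibrated tube).** Under Assumptions 2.1–2.4,

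$$
\mathbb P(\widehat T_n\le c_\alpha^*)=(1-\alpha)^{\mathcal A_n}+o(\delta_n^2)+O(R_n).
$$

If $\delta_n\to0$, this equals

$$
1-\alpha-\tfrac12\omega_\alpha\operatorname{avg}\psi_n^2+o(\delta_n^2)+O(R_n). \tag{4.5}
$$

In particular, suppose that Assumptions 2.1–2.3 and (C) hold, that $\sup_x\mathbb E(\|\eta\|^{d+6}\mid X=x)<\infty$, and that $\sigma_K^2<(d+2)/2$. If $nh^d\asymp n^{2/(d+4)}L$ and $b\asymp g\asymp(L/n)^{1/(d+4)}$, then

$$
\mathbb P(\widehat T_n\le c_\alpha^*)=1-\alpha+O\{n^{-2/(d+4)}(\log n)^2\}. \tag{4.6}
$$

Consider the standard setting of CJH: sub-Gaussian errors, $b\asymp g\asymp(L/n)^{1/(d+4)}$, and $h=n^{-\beta}$ with $1/(d+4)<\beta<1/d$. Then $\delta_n^2+R_n=O(n^{-c})$ for every admissible kernel, with or without (C). The new cutoff therefore has polynomial accuracy, while Corollary 4.1(b) applies to the old one.

If (C) holds and $\beta$ is close to either endpoint, then $R_n=o(\delta_n^2)$. Formula (4.5) then gives the leading error with its constant. When $\gamma$ and $B$ are nontrivial, neither term of $\delta_n^2$ can be reduced.

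## Concluding remarks

The logarithmic coverage error of the Gumbel tube comes from its cutoff. With $c_\alpha^*$ in its place, the same estimator and covariance estimate give polynomial accuracy, and bias and skewness act only at second order.

We do not claim that the remainder $R_n$ or the rate (4.6) is optimal. The bandwidth in (4.6) favors coverage accuracy over width, and our results still require undersmoothing. They are asymptotic, and we have not compared the two cutoffs numerically.

## Supplementary material

We repeatedly use the following *net bound*. Consider $n$ independent summands, bounded by $b_0$ and with variances at most $v_0$. Suppose that they are $n^C$-Lipschitz in a parameter that ranges over a compact set with polynomial covering numbers. Bernstein's inequality on a polynomially fine net shows that the centered sum is uniformly $O(\sqrt{nv_0L}+b_0L+n^{-1})$, with probability $1-O(n^{-1})$. Our parameters are an orthonormal frame and points of its chart.

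### S.1 Proof of Lemma 3.1

Write $k_i(t)=W_h(x_t,X_i)\mathcal P_{X_i\to x_t}$ and $G(t,t')=N^{-1}\sum_ik_i(t)\Sigma(X_i)k_i(t')^\top$. Then $\widehat C(x_t)=G(t,t)$, and

$$
\sum_iA_i(x_t)A_i(x_{t'})^\top=G(t,t)^{-1/2}G(t,t')G(t',t')^{-1/2}. \tag{S.1}
$$

If $X_i=x_s$, the matrix of $k_i(t)$ is

$$
\mathsf k(\ell,t,s)=K^\star\Big\{\frac{\mathsf v(\ell t,\ell s)}{\ell\sqrt{2c_K}}\Big\}\,\mathsf P(\ell t,\ell s).
$$

Here $\mathsf v(y,z)=z-y+O(|y|^2+|z|^2)$ represents the logarithm map, and $\mathsf P$ represents transport divided by volume density, with $\mathsf P(0,0)=I$. Both are smooth. Consequently $\mathsf k$ extends to a $C^4$ function for $\ell$ in a two-sided neighborhood of zero, with bounds uniform over charts. Since $K^\star$ is even,

$$
\mathsf k(0,t,s)=K^\star\{(s-t)/\sqrt{2c_K}\}I,\qquad \mathsf k(-\ell,-t,-s)=\mathsf k(\ell,t,s).
$$

Let $\mathsf S$ represent $p\,\Theta_x\Sigma$ in normal coordinates. The mean of $G$ is

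$$
\bar G_\ell(t,t')=(2c_K)^{-d/2}\int\mathsf k(\ell,t,s)\,\mathsf S(\ell s)\,\mathsf k(\ell,t',s)^\top ds.
$$

Its derivatives up to order two in each of $t,t'$ are $C^2$ in $\ell$. Moreover,

$$
\bar G_0(t,t')=p(x)R(K)\varrho(|t-t'|)\Sigma(x),\qquad \bar G_{-\ell}(t,t')=\bar G_\ell(-t,-t'). \tag{S.2}
$$

By the net bound, $G-\bar G_\ell$ and the same derivatives of it are $O(\sqrt{L/N})$. Likewise $\widehat p_h\to p$ uniformly. Bernstein's inequality on a finite cover shows that every ball of radius $6h$ contains at most $CN$ design points. These facts, (S.1) and $h+\sqrt{L/N}\le\bar\delta/L$ prove (a) and (b).

For (c), let $\mathbf G$ and $\bar{\mathbf G}_\ell$ be the arrays of those derivatives at $t=t'=0$. By (S.1), $I+\Delta=\Phi(\mathbf G)$ for a fixed map $\Phi$ that is smooth where $G(0,0)$ is positive definite. By (S.2), $\Phi(\bar{\mathbf G}_0)=I$ and $\Pi\Phi(\bar{\mathbf G}_\ell)\Pi=\Phi(\bar{\mathbf G}_{-\ell})$. Taylor's formula in $\ell$ gives

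$$
\Phi(\bar{\mathbf G}_\ell)+\Pi\Phi(\bar{\mathbf G}_\ell)\Pi-2I=O(h^2).
$$

Also,

$$
\Phi(\mathbf G)-\Phi(\bar{\mathbf G}_\ell)=\Phi'(\bar{\mathbf G}_\ell)(\mathbf G-\bar{\mathbf G}_\ell)+O(L/N).
$$

Each observation affects a set of points $x$ of volume $O(h^d)$. The integral of the linear term over $\mathcal M$ is therefore an average of $n$ independent bounded centered variables. By Hoeffding's inequality it is $O(\sqrt{L/n})$ with probability $1-O(n^{-1})$. Since $\sqrt{L/n}\le h^d+L/N$ and $d\ge2$, the total is $O(h^2+L/N)$, which proves (c).

For (d), note that

$$
\widehat C(x_t)^{1/2}\mu(x_t)=N^{-1/2}\sum_ik_i(t)\{V(X_i)-\mathcal P_{x_t\to X_i}V(x_t)\}.
$$

For $X_i=x_s$, the braces equal $\ell\nabla_{s-t}V(x)+O(h^2)$ in the $C^3$ norm in $t$. Since $\int\mathsf k(0,t,s)\nabla_{s-t}V(x)\,ds=0$ for all $t$, the mean of the right side is $O(\sqrt Nh^2)$ in that norm. By the net bound, its fluctuation and the derivatives of the fluctuation are $O(h\sqrt L)$. The only term that need not be Lipschitz has three derivatives on $V$, and it is $O(\sqrt Nh^3)$ by the count of design points.

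At $t=0$ the mean is

$$
\sqrt N\int K^\star(z)\{\mathcal P_{\exp_x(hz)\to x}V(\exp_xhz)-V(x)\}\,p(\exp_xhz)\,dz.
$$

By Taylor's formula this equals $\sqrt Nh^2\mu_2(K)\{\tfrac12p\Delta^\nabla V+\nabla_{\nabla p}V\}(x)+O(\sqrt Nh^3)$. Together with $\widehat C\to pR(K)\Sigma$, this gives (d).

For (e), let $m_3(q)=\mathbb E(\eta^{\otimes3}\mid X=q)$, which is bounded and measurable. The tensor $N^{-1}\sum_ik_i(0)^{\otimes3}m_3(X_i)$ is uniformly within $O(\sqrt{L/N})$ of its mean. That mean is bounded and tends to $p(x)m_3(x)\int(K^\star)^3$ at every Lebesgue point of $m_3$. Evaluate the tensor at $\widehat C(x)^{-1/2}v$ to finish. ∎

### S.2 Tilting, and proof of Proposition 4.1

Sections S.2 and S.4–S.6 are conditional on a design in $\mathcal E_n$. Hölder's inequality and $\tau_n\le1$ give

$$
\mathbb E_X\big[\|\eta_i\|^j\mathbf 1\{\|\eta_i\|>M_n\}\big]\le Cn^{-(4-j)/4},\qquad j=1,2,3.
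$$

Thus $\bar m_i=O(n^{-3/4})$ and $S_i=I+O(n^{-1/2})$. The $\xi_i^\circ$ have mean zero, identity covariance and bounded fourth moments, and $\|\xi_i^\circ\|\le CM_n$. The third moments of $\xi_i$ and $\xi_i^*$ differ by $o(1)$, uniformly.

Let $b_i$ be nonrandom linear maps into a space of fixed dimension, of norm $O(N^{-1/2})$, with at most $CN$ of them nonzero. Tilt the joint law by $\exp\langle\lambda,\sum_ib_i\xi_i\rangle$, where $|\lambda|\le C'\sqrt L$ and $C'$ is any fixed constant. All the $\xi_i^\circ$ and $\zeta_i$ remain independent, and the $\zeta_i$ are only shifted. Because $M_n\sqrt{L/N}=O(1)$, the tilted law of $\xi_i^\circ$ has a density between two positive constants with respect to its original law. Its fourth moments therefore stay bounded. Hence the cumulant generating function $\Psi$ of $\sum_ib_i\xi_i$ satisfies

$$
\Psi'''(\lambda)=O(N^{-1/2}),\qquad\Psi''''(\lambda)=O(N^{-1}),\qquad|\lambda|\le C'\sqrt L. \tag{S.3}
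$$

Suppose now that the sum is real-valued with variance at most $\sigma^2$, where $\sigma\ge1$. Since $L^3=O(N)$, Chernoff's bound gives

$$
\mathbb P_X\Big(\sum_ib_i\xi_i>y\Big)\le Ce^{-y^2/(2\sigma^2)},\qquad0\le y\le C'\sqrt L. \tag{S.4}
$$

The same bound holds with $\xi_i^\circ$ or $\zeta_i$ in place of $\xi_i$.

Let $\Xi$ be the $C^3$ norm of $Z$ on a given chart. The $C^4$ norm of $Z-\mu$ is at most $C\sum_i(M_n+\|\zeta_i\|)$. This is $O(n^2)$ unless $\max_i\|\zeta_i\|>n$. Apply (S.4) on a polynomially fine net and use Lemma 3.1(a),(d). For a large constant $C_0$ we obtain

$$
\mathbb P_X(\Xi>C_0\sqrt L)\le Cn^{-8d-10},\qquad\mathbb E_X\Xi^{4d}\le Cn^{8d}. \tag{S.5}
$$

With probability at least $1-\tau_n$ no error is truncated. In that case

$$
Z^*-Z=\sum_iA_i\bar m_i+\sum_iA_i\Big(S_i^{1/2}-\sqrt{1-\epsilon_n^2}\,I\Big)\xi_i^\circ-\epsilon_n\sum_iA_i\zeta_i.
$$

The first sum is $O(\sqrt Nn^{-3/4})=O(n^{-5/12})$. By (S.4) on a net, the other two are uniformly $O\{\sqrt L(n^{-1/2}+\epsilon_n)\}$ with probability $1-O(n^{-1})$. The proposition follows from (2.1). ∎

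### S.3 Proof of Lemma 4.1

Let $U$ be one coordinate of $Z^0$ restricted to a line. The residual variance of $U(0)$ given $U(t),U'(t)$ is $\varsigma^2=1-\varrho^2-\varrho'^2$. The variable $U''(t)+U(t)$ has variance $\sigma_0^2$ and is uncorrelated with $U(t)$ and $U'(t)$. Cauchy–Schwarz gives $|\varrho''+\varrho|\le\sigma_0\varsigma$, and so $|(\varsigma^2)'|\le2\sigma_0|\varrho'|\varsigma$. Integrating, we get $\varsigma\le\sigma_0(1-\varrho)$ on any interval $[0,t_0]$ on which $\varrho$ is nonincreasing.

Since $\varrho\ge0$, it suffices to take $z\in[0,1]$ in the definition of $\sigma_K$. Put $y_1=(1+z)(1-\varrho)/2$ and $y_2=(1-z)(1+\varrho)/2$. Then $y_1+y_2=1-z\varrho$ and $z(1-\varrho)\le y_1$. On $[0,t_0]$ we therefore have

$$
1-\varrho^2-z^2\varrho'^2=z^2\varsigma^2+(1-z^2)(1-\varrho^2)\le\sigma_0^2y_1^2+4y_1y_2\le\bar\sigma^2(1-z\varrho)^2.
$$

Some $t_0>0$ is always available, because $\varrho''(0)=-1$. Beyond it $\varrho\le1-c$, so $\sigma_K$ is finite. If $K$ is nonincreasing, then $K^\star$ is a mixture of indicators of centered balls. In that case $\varrho$ is nonincreasing everywhere, and $\sigma_K=\bar\sigma$. Taking $y=1/2$ in the definition shows that $\bar\sigma\ge1$.

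For the last claim, let $I_j=\int(1-|u|^2)_+^jdu$, so that $I_j/I_{j-1}=2j/(2j+d)$. For $k=(1-|u|^2)_+^5$, integration by parts gives $\int(\partial_1k)^2=50I_9/9$ and $\int(\partial_1^2k)^2=600I_8/7$. Hence

$$
\sigma_0^2+1=\frac{I_{10}\int(\partial_1^2k)^2}{\{\int(\partial_1k)^2\}^2}=\frac{108(d+18)}{35(d+20)}.
$$

For $d=2$ this gives $\bar\sigma^2=308/169<2$. For $d\ge3$ it gives $\bar\sigma^2<73/35<5/2$. ∎

### S.4 Proof of Proposition 4.2

*Step 1: large jets.* On $\{\Xi\le C_0\sqrt L\}$, the function $|J(x_t)|$ is $C\sqrt L$-Lipschitz in $t$. Every unit linear functional of $J$ has mean $o(1)$ and variance $1+o(1)$. Take $L^{-1}$-nets of the chart and of the unit sphere in $\mathbb R^m$. They have $O(L^C)$ points, so (S.4) and (S.5) give

$$
\mathbb P_X\Big\{\sup_t|J(x_t)|\ge y\Big\}\le h^{-o(1)}e^{-y^2/2},\qquad a/2\le y\le2a. \tag{S.6}
$$

A critical point above $u$ that is not a peak has $|J|^2\ge u_-^2+\theta^2a^2$. Recall that $e^{-a^2/2}=h^d$ and that $O(h^{-d})$ charts cover $\mathcal M$. Such a point therefore exists with probability at most $h^{d\theta^2-o(1)}$. A positive global maximum of $\|Z\|$ is a critical point, so

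$$
\mathbb P_X(T\le u)=\mathbb P_X(\text{no peak above }u)+O(h^\kappa). \tag{S.7}
$$

*Step 2: peaks are separated.* At a critical point, write $Z=rv$ with $r>0$ and $|v|=1$, so that $D^\top v=0$. The negative Hessian of $\|Z\|$ is

$$
\mathsf M=rI-\mathcal C^{1/2}\sum_jv_j\widetilde H_j-r^{-1}D^\top D.
$$

For a unit vector $e$ we have $|\mathcal C^{1/2}(ee^\top)|=\sigma_0$. With $y_1=|\widetilde H|/r$ and $y_2=|D|/r$, it follows that $e^\top\mathsf Me\ge r(1-\sigma_0y_1-y_2^2)$.

Put $y=(1+y_2^2)^{-1}$. If $r>u_-$ and $|w|<\theta a$, then Cauchy–Schwarz and $\theta\bar\sigma<1$ give

$$
\frac{\sigma_0y_1+2y_2^2}{1+y_2^2}=y_1\sigma_0y+2y_2\sqrt{y(1-y)}\le\frac{\bar\sigma|w|}r\le1-c.
$$

This implies $1-\sigma_0y_1-y_2^2\ge c$, and hence

$$
crI\preceq\mathsf M\preceq CrI. \tag{S.8}
$$

In any chart containing a peak, the Hessian of $\|Z\|^2$ at that peak is therefore at most $-cLI$. The third derivatives of $\|Z\|^2$ are $O(\Xi^2)$, so no other critical point lies within distance $cL/\Xi^2$. The number $\mathcal N$ of peaks in the chart thus satisfies $\mathcal N\le C(1+\Xi^2/L)^d$. By (S.5) and Cauchy–Schwarz, the event $\{\Xi>C_0\sqrt L\}$ contributes $O(n^{-5})=O(h^{5d})$ to $\mathbb E_X\mathcal N$. Outside that event, $\mathcal N\le C$ and distinct peaks are at least a constant $c_2$ apart.

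*Step 3: pairs of peaks.* We use the regression device of Taylor, Takemura and Adler (2005). For $s=(t,v)$ and $s'=(t',v')$ with unit $v,v'$, put

$$
f(s)=\langle v,Z(x_t)\rangle,\qquad z=\langle v,v'\rangle,\qquad \varrho_0=z\varrho(|t-t'|).
$$

For $|t-t'|\ge c_2$, define

$$
\Upsilon(s,s')=f(s)+\theta^2\,\frac{f(s')-\varrho_0f(s)-\langle\nabla_s\varrho_0,\nabla f(s)\rangle}{1-\varrho_0},
$$

with gradients taken on $\mathbb R^d\times S^{d-1}$. The denominator is bounded away from zero.

Suppose that $t,t'$ are peaks, labeled so that $t'$ is at least as high as $t$. Take $v,v'$ to be the directions of $Z$ at these points. Then $\nabla f(s)=0$ and $f(s')\ge f(s)>u_-$, so $\Upsilon\ge(1+\theta^2)u_-$.

For the field $Z^0$, the variable $f(s)$ and the coordinates of $\nabla f(s)$ are orthonormal. The numerator above is then the residual of $f(s')$ after regression on them. Its variance is $1-\varrho_0^2-|\nabla_s\varrho_0|^2=1-\varrho^2-z^2\varrho'^2$. For $Z^0$, therefore, $\Upsilon$ has variance at most $1+\theta^4\sigma_K^2\le1+\theta^2$.

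For $Z$, Lemma 3.1(b),(d) show that the variance is at most $1+\theta^2+o(1)$ and that the mean is $o(1)$. On $\{\Xi\le C_0\sqrt L\}$, the field $\Upsilon$ is $C\sqrt L$-Lipschitz. Applying (S.4) on an $L^{-1}$-net and using Step 2, we get

$$
\mathbb E_X[\mathcal N\mathbf 1\{\mathcal N\ge2\}]\le h^{d(1+\theta^2)-o(1)}. \tag{S.9}
$$

*Step 4: Poisson approximation.* As in CJH, we use Theorem 1 of Arratia, Goldstein and Gordon (1989). It concerns indicators $I_k$ such that each $I_k$ is independent of the family indexed outside a neighborhood $\mathcal B_k\ni k$. It gives

$$
\Big|\mathbb P\Big(\sum_kI_k=0\Big)-e^{-\sum_k\mathbb EI_k}\Big|\le\sum_k\sum_{l\in\mathcal B_k}\mathbb EI_k\,\mathbb EI_l+\sum_k\sum_{l\in\mathcal B_k\setminus\{k\}}\mathbb E(I_kI_l).
$$

Partition $\mathcal M$ into the Voronoi cells of a maximal $h$-separated set $\{x^{(k)}\}$. Let $I_k$ indicate that cell $k$ contains a peak above $u$. It depends only on the $\xi_i$ with $\operatorname{dist}(X_i,x^{(k)})\le2h$. We may thus take $\mathcal B_k=\{l:\operatorname{dist}(x^{(k)},x^{(l)})\le4h\}$. This set has bounded size, and its cells lie in the chart at $x^{(k)}$.

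By (S.6), the first double sum is at most $h^{d-o(1)}$. By (S.9), the second is at most $h^{d\theta^2-o(1)}$, and so is $\lambda_n(u)-\sum_k\mathbb E_XI_k\ge0$. Together with (S.7), this proves the proposition. ∎

### S.5 Proof of Lemma 4.2

Write $J(x)=\bar J_x+\sum_ib_i\xi_i$, where $\sum_ib_ib_i^\top=I+\Delta$. The Gaussian component makes the density continuous. The cumulant generating function $\Psi$ of $J(x)$ satisfies (S.3), so $\Psi''=I+o(1)$ on the ball of radius $5a$. For $|y|\le4a$,

$$
\nabla\Psi(y)-y=\bar J_x+\Delta y+O(L/\sqrt N)=O(\bar\delta/\sqrt L).
$$

By strong convexity there is $\lambda=y+O(\bar\delta/\sqrt L)$ with $\nabla\Psi(\lambda)=y$, and

$$
\Psi(\lambda)-\langle\lambda,y\rangle=\Psi(y)-|y|^2+O(\bar\delta^2/L).
$$

Taylor's formula and $L^2/N\le\bar\delta^2/L$ now give

$$
\begin{aligned}
\Psi(\lambda)-\langle\lambda,y\rangle&=-\tfrac12|y|^2+\langle\bar J_x,y\rangle+\tfrac12y^\top\Delta y+\tfrac16\mathsf c_x(y,y,y)+O(\bar\delta^2/L),\\
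\log\det\Psi''(\lambda)&=\operatorname{tr}\Delta+\operatorname{tr}\mathsf c_x(y,\cdot,\cdot)+O(\bar\delta^2/L).
\end{aligned}
$$

Let $\varphi$ be the characteristic function of $J(x)-y$ under the tilt $\lambda$. Fourier inversion gives $\pi_x(y)=e^{\Psi(\lambda)-\langle\lambda,y\rangle}(2\pi)^{-m}\int\varphi$. It remains to show that

$$
\int\varphi(\omega)\,d\omega=(2\pi)^{m/2}\det\Psi''(\lambda)^{-1/2}+O(N^{-1}). \tag{S.10}
$$

The tilted fourth moments are bounded. For a small $c_0$ that does not depend on $C_1$, and for $|\omega|\le c_0\sqrt N$, we therefore have

$$
\log\varphi(\omega)=-\tfrac12\omega^\top\Psi''(\lambda)\omega-\tfrac{\mathrm i}6\Psi'''(\lambda)(\omega,\omega,\omega)+O(|\omega|^4/N).
$$

The cubic term is imaginary, so

$$
\big|\operatorname{Re}\varphi(\omega)-e^{-\omega^\top\Psi''(\lambda)\omega/2}\big|\le CN^{-1}(|\omega|^4+|\omega|^6)e^{-|\omega|^2/4}.
$$

The imaginary part of $\varphi$ is odd. This region thus contributes the right side of (S.10).

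For all $\omega$, the Gaussian component contributes a factor of modulus at most $e^{-\epsilon_n^2|\omega|^2/4}$ to $\varphi$. If (C) is not assumed, the integral over $|\omega|>c_0\sqrt N$ is therefore at most

$$
C\epsilon_n^{-m}e^{-c_0^2\epsilon_n^2N/8}\le CN^{m/2-c_0^2C_1^2/8}.
$$

This is $O(N^{-1})$ once $C_1$ is large.

Now assume (C). We have $\sum_i|b_i^\top\omega|^2\ge|\omega|^2/2$. At most $CN$ terms of this sum are nonzero, and each is at most $C|\omega|^2/N$. For $|\omega|>c_0\sqrt N$, at least $cN$ indices must then satisfy $|b_i^\top\omega|\ge c$.

Truncation changes a characteristic function by at most $2/n$, so (C) carries over to $\xi_i^\circ$. It also survives tilting, because the tilted law dominates a fixed positive multiple of the original law. Hence $|\varphi(\omega)|\le e^{-cN}e^{-\epsilon_n^2|\omega|^2/4}$ on this region. The integral is at most $Cn^me^{-cN}$, which is $O(N^{-1})$ because $N\ge cL^3$. ∎

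### S.6 Proof of Proposition 4.3

*Step 1: the Kac–Rice formula.* We use the following form (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4 and Proposition 6.5). Let $F$ be a Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, not necessarily centered, with $C^2$ paths and nondegenerate values. Let $F_1$ be a continuous field, jointly Gaussian with $F$. The expected number of zeros of $F$ at which $F_1$ lies in an open set $O$ is

$$
\int\mathbb E\big[|\det F'(s)|\,\mathbf 1\{F_1(s)\in O\}\mid F(s)=0\big]\,p_{F(s)}(0)\,ds.
$$

Peaks correspond one-to-one to critical points of $f(x,v)=\langle v,Z(x)\rangle$ on $S(T\mathcal M)$ with $u<f<3a$ and $|w|<\theta a$. Given the $\xi_i^\circ$, the formula applies to the gradient of $f$ in local coordinates. We apply it and then average over the $\xi_i^\circ$.

The integrand transforms as a density, so at each $x$ it may be evaluated in the chart at $x$. There the gradient consists of $D^\top v$ and the projection of $Z$ on $v^\perp$. At a critical point the fibre block of the Hessian is $-rI_{d-1}$, and its Schur complement is $-\mathsf M$. Using (S.8), we obtain

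$$
\lambda_n(u)=\ell^{-d}\int_{\mathcal M}\int\frac{\pi_x}\phi\,d\nu_u\,d\mathrm{Vol}(x). \tag{S.11}
$$

Here $\nu_u$ is the positive measure on jets $y=(rv,w)$ given by

$$
d\nu_u=r^{d-1}\det\mathsf M\ \phi(rv,w)\,dw\,dr\,dv
$$

on the set where $v\in S^{d-1}$, $u<r<3a$, $D^\top v=0$ and $|w|<\theta a$. The measure $dw$ is Lebesgue measure on the subspace $D^\top v=0$.

*Step 2: the mass of $\nu_u$.* First drop the restrictions $r<3a$ and $|w|<\theta a$, keeping the sign of the determinant. Under the standard Gaussian law on the subspace, $D^\top D$ is Wishart with $d-1$ degrees of freedom. Its principal minors of order $j$ have mean $(d-1)(d-2)\cdots(d-j)$, and its other minors have mean zero.

The matrix $H'=\mathcal C^{1/2}\sum_jv_j\widetilde H_j$ is independent of $D$, and $\mathbb E(H'_{ij}H'_{kl})+\delta_{ij}\delta_{kl}$ is symmetric in all four indices. For such a centered Gaussian matrix, a principal minor of $rI-H'$ of order $k$ has mean equal to the monic Hermite polynomial $\mathrm{He}_k(r)$ (Adler and Taylor, 2007, Section 11.6). Expanding the determinant and applying Leibniz's rule gives

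$$
\begin{aligned}
r^{d-1}e^{-r^2/2}\,\mathbb E\det\mathsf M
&=e^{-r^2/2}\sum_{j=0}^{d-1}(-1)^j\binom dj\frac{(d-1)!}{(d-1-j)!}\,r^{d-1-j}\,\mathrm{He}_{d-j}(r)\\
&=\Big(-\frac{\mathrm d}{\mathrm dr}\Big)^d\big(r^{d-1}e^{-r^2/2}\big).
\end{aligned}
$$

The unrestricted mass is thus $(2\pi)^{-d}\operatorname{Vol}(S^{d-1})Q_d(u)e^{-u^2/2}$.

Since $|\det\mathsf M|\le Cr^d(1+|w|)^{2d}$, the regions $|w|\ge\theta a$ and $r\ge3a$ have relative mass at most $h^{d\theta^2-o(1)}$ and $h^{5d-o(1)}$, respectively. The total mass $|\nu_u|$ therefore satisfies

$$
\ell^{-d}\operatorname{Vol}(\mathcal M)\,|\nu_u|=\Lambda_h(u)\{1+O(h^\kappa)\}. \tag{S.12}
$$

*Step 3: the two reflections.* The probability measure $\bar\nu=\nu_u/|\nu_u|$ is invariant under $y\mapsto-y$ and under $\Pi$, and its $v$-marginal is uniform. By (S.8), the variables $|w|$ and $r-u$ have uniformly bounded second moments under $\bar\nu$.

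On the support of $\bar\nu$, Lemma 3.1 gives

$$
|\mathsf O_x|\le C\bar\delta,\qquad|\mathsf E_x|\le C\bar\delta L^{-1/2}(1+|w|)\le C.
$$

The second bound uses the vanishing $(Z,Z)$ block of $\Delta$. Hence $\pi_x/\phi\asymp1$ there, which proves $\lambda_n\asymp\Lambda_h$. By Lemma 4.2 and invariance under $y\mapsto-y$,

$$
\begin{aligned}
\int\frac{\pi_x}\phi\,d\bar\nu&=\int e^{\mathsf E_x}\cosh\mathsf O_x\,d\bar\nu+O(\bar\delta^2/L)\\
&=\int(\cosh\mathsf O_x+\mathsf E_x)\,d\bar\nu+O(\bar\delta^2/\sqrt L).
\end{aligned}
$$

By invariance under $\Pi$, we may replace $\Delta$ by $(\Delta+\Pi\Delta\Pi)/2$ in $\int\mathsf E_x\,d\bar\nu$. The measure $\bar\nu$ does not depend on $x$, and $|y|^2\le CL$ on its support. Lemma 3.1(c) therefore shows that the integral of this term over $\mathcal M$ is $O(\bar\delta^2/L)$.

On the ball $|y|\le4a$, the gradient of $\mathsf O_x$ is $O(\bar\delta/a)$. Compare $y$ with $(av,0)$, and evaluate $\mathsf O_x(av,0)$ by Lemma 3.1(d),(e). This gives

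$$
|\mathsf O_x(y)-\psi_n(x,v)|\le C\bar\delta\,\frac{|u-a|+(r-u)+|w|}a+C\delta_n\{o_n(x)+o(1)\}+ChL.
$$

Also $|\cosh\mathsf O_x-\cosh\psi_n|\le C\bar\delta|\mathsf O_x-\psi_n|$. By dominated convergence, the average of $\int(\pi_x/\phi)\,d\bar\nu$ over $\mathcal M$ equals

$$
\mathcal A_n+o(\bar\delta^2)+O\big(\bar\delta^2|u-a|/a+\bar\delta hL\big).
$$

Finally, $\bar\delta hL\le\bar\delta^2/L+h^2L^3$ and $\bar\delta^2\le2\delta_n^2+2h^2L^2$. Since $\kappa<2$, we have $h^2L^3=O(h^\kappa)$. Substitution in (S.11) and (S.12) completes the proof. ∎

### S.7 Proof of Proposition 4.4

Replace $\eta_i$ by $\eta_i'=\eta_i\mathbf 1\{\|\eta_i\|\le M_n\}$. This changes the sample with probability at most $\tau_n$. The new errors have conditional mean $O(n^{-3/4})$ and conditional second moment $\Sigma(X_i)+O(n^{-1/2})$. All the bounds below hold uniformly in $x$, with probability $1-O(n^{-1})$.

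By the net bound, all density estimates converge to $p$, so their floors are inactive. The Taylor expansion in Section S.1 bounds the smoothing bias of a pilot by $Cb^2$. The net bound then gives $\|d_k\|\le Cr_n$, where $d_k=V-\widehat V_b^{(-k)}$.

For $i$ in fold $k$, the residual is $\eta_i'+d_k(X_i)$. We expand its outer product in $\widehat\Sigma(x)$. By the net bound and the symmetry of the kernel, the terms $\eta_i'\otimes\eta_i'$ contribute

$$
\Sigma(x)+O\Big(g^2+n^{-1/2}+\sqrt{\frac L{ng^d}}+\frac{M_n^2L}{ng^d}\Big).
$$

The terms $d_k\otimes d_k$ contribute $O(r_n^2)$.

For the cross terms of fold $k$, condition on the other folds, on the event $\sup\|d_k\|\le1$. The kernel-weighted summands are then independent and bounded by $CM_n$, with mean $O(g^dn^{-3/4})$ and variance $O(g^d)$. By the net bound they contribute $O(e_n)$. Thus $\|\widehat\Sigma-\Sigma\|\le Ce_n$.

Chebyshev's inequality gives $\widehat s\le C$, so the floor on $\widehat\Sigma$ is inactive. Insert $(1-Ce_n)\Sigma\preceq\widehat\Sigma\preceq(1+Ce_n)\Sigma$ in the definition of $\widehat\Omega$ to get the stated bounds. By Lemma 3.1(a), the last floor is inactive too. ∎

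### S.8 Proofs of Theorem 4.1 and its corollaries

*Proof of Theorem 4.1.* Since $N\ge cL^3$, we have $L\epsilon_n=O\{\sqrt{(\log L)/L}\}$. Hence $R_n\to0$. For $u\ge a/2$,

$$
\Lambda_h(u)\asymp u^{2d-2}e^{(a^2-u^2)/2},\qquad-\Lambda_h'(u)/\Lambda_h(u)=u+O(1/u). \tag{S.13}
$$

Define the nondecreasing function $F_n(u)=\exp[-\mathcal A_n\Lambda_h\{\max(u,a/2)\}]$.

Let $u\in[u_-,2a]$ and write $\Lambda=\Lambda_h(u)$. By (S.13), $|u-a|/a\le C(\log L+|\log\Lambda|)/L$. Propositions 4.2 and 4.3 and the mean value theorem give

$$
\begin{aligned}
|\mathbb P_X(T\le u)-F_n(u)|&\le Ch^\kappa+C\Lambda e^{-c\Lambda}\Big\{o(\delta_n^2)+\delta_n^2\frac{\log L+|\log\Lambda|}L+h^\kappa\Big\}\\
&=o(\delta_n^2)+O(h^\kappa).
\end{aligned}
$$

Now $\Lambda_h(u_-)\asymp L^d$ and $\Lambda_h(2a)=h^{3d-o(1)}$. Thus $F_n(u_-)$ and $1-F_n(2a)$ are $O(h^\kappa)$, and monotonicity extends the bound to all real $u$. Averaging over the design adds $O(n^{-1})$.

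Put $s_n=C\sqrt L(e_n+\epsilon_n)$. By Propositions 4.1 and 4.4, outside an event of probability $O(\tau_n+n^{-1})$,

$$
(1-Ce_n)(T-s_n)\le\widehat T_n\le(1+Ce_n)(T+s_n).
$$

By (S.13), $F_n'(u)\le C\sqrt L$ and $|u|F_n'(u)\le CL$ almost everywhere. These perturbations therefore change $F_n$ by $O\{L(e_n+\epsilon_n)\}$, which proves the theorem. ∎

*Proof of Corollary 4.1.* The equation defining the centering gives $\widetilde\beta_h^2=a^2+2(d-1)\log\log(1/h)+O(1)$. Hence $\widetilde\beta_h/a=1+\vartheta_h+O(1/L)$, where $\vartheta_h=(d-1)a^{-2}\log\log(1/h)$. Also $Q_d(u)=u^{2d-2}\{1+O(u^{-2})\}$. For fixed $z$, it follows that

$$
\log\Lambda_h(\widetilde\beta_h+z/a)=-z(1+\vartheta_h)+O(1/L).
$$

Theorem 4.1 now yields, locally uniformly in $z$,

$$
\mathbb P\{a(\widehat T_n-\widetilde\beta_h)\le z\}=\exp\{-\mathcal A_ne^{-z(1+\vartheta_h)}\}+o(\delta_n^2)+O(R_n+1/L).
$$

Part (b) follows on setting $z=q_{1-\alpha}$ and expanding in $\vartheta_h$. Since $\mathcal A_n$ is bounded, the display also gives the limit and the equivalence in (a). Uniformity in $z$ follows from continuity of the Gumbel law.

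If $\delta_n\to0$, then $\mathcal A_n\to1$. Conversely, suppose that $\delta_n\not\to0$. The product of the two terms of $\delta_n^2$ is $h^4L^4\to0$. Along some subsequence, one term therefore has a positive limit and the other tends to zero. If neither $\gamma$ nor $B$ vanishes almost everywhere, then $\mathcal A_n-1\ge\tfrac12\operatorname{avg}\psi_n^2$ stays away from zero on that subsequence. ∎

*Proof of Corollary 4.2.* By (S.13), the root $c_\alpha^*$ exists and exceeds $a/2$. The first formula is Theorem 4.1 at $u=c_\alpha^*$. Formula (4.5) follows from $\mathcal A_n=1+\tfrac12\operatorname{avg}\psi_n^2+O(\delta_n^4)$.

For (4.6), take $M_n=n^{1/(d+4)}$. Then $M_n^2L\asymp N$, and Markov's inequality gives $\tau_n=O(n^{-2/(d+4)})$. Direct substitution gives

$$
L^3/N+Le_n=O(n^{-2/(d+4)}L^2),\qquad Nh^4L=n^{-2/d+o(1)}.
$$

Thus Assumption 2.4 holds, and $\epsilon_n=n^{-1}$. The condition on $\sigma_K$ allows $\kappa>2d/(d+2)$ in (4.2). Since $h=n^{-(d+2)/\{d(d+4)\}+o(1)}$, this choice gives $h^\kappa=o(n^{-2/(d+4)})$. ∎
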